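# An Exact Sparsity Ceiling for Unconstrained SCAD and MCP Estimation of Recursive Path Models with Correlated Residuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Chen, and Weng (2017) gave a local oracle property for penalized likelihood (PL) in structural equation models, and a global one under identification. We show a limit to any extension of the global result. Consider the recursive path model on $P$ variables in which all paths and residual covariances are free, unbounded, and penalized by SCAD or MCP. Every positive definite covariance matrix can be fitted exactly with all but
$$f(P)=\sum_{n=1}^{P}\bigl(\lceil 2\sqrt n\,\rceil-2\bigr)=\tfrac43P^{3/2}+O(P)$$
of these coefficients arbitrarily close to zero. For almost every matrix, $f(P)$ is the exact minimum, although $P(P-1)/2$ coefficients must be nonzero. Consequently, if the sparsest true representation has more than $f(P)$ coefficients, near-global maximizers diverge as the regularization parameter tends to zero. The order $P^{3/2}$ remains sharp when feedback loops are allowed. A four-variable example shows that, on an unbounded parameter space, identification does not prevent divergence.

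---

For $x\in\mathbb R^P$, $\|x\|$ is the Euclidean norm, and $e_1,\dots,e_P$ are the coordinate vectors. For a matrix $M$, $M_{\mathcal I\mathcal J}$ is the submatrix with rows in $\mathcal I$ and columns in $\mathcal J$. If $M$ is symmetric, $\lambda_{\min}(M)$ is its smallest eigenvalue. A sequence *vanishes* if it converges to zero. The transcendence degree of a finite list of real numbers is the largest number of them that are algebraically independent over $\mathbb Q$.

The path model is $Y-\mu=B(Y-\mu)+\zeta$ with $\operatorname{Var}(\zeta)=\Omega\succ0$. Write $\theta=(B,\Omega)$ and $A=I-B$, and let $a_i^T$ be the $i$th row of $A$. The implied covariance matrix $\Sigma(\theta)$ is determined by
$$\Omega=A\,\Sigma(\theta)A^T,\qquad\text{that is,}\qquad \omega_{ij}=a_i^T\Sigma(\theta)a_j. \tag{1}$$
Unless stated otherwise, the parameter space $\Theta$ consists of all *recursive* parameters: $B$ is strictly lower triangular in some ordering of the variables. Our results on $\Theta$ hold whether this ordering is prescribed or estimated.

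The *coefficients* $\theta_q$ are the paths $b_{ij}$ and the residual covariances $\omega_{ij}$, $i<j$. The number of nonzero coefficients is $\|\theta\|_0$. The *cost* of a sequence $(\theta_t)$ is the number of coefficients that do not vanish along it. Define
$$s(\Sigma)=\min\{\|\theta\|_0:\Sigma(\theta)=\Sigma\},\qquad \kappa(\Sigma)=\min\{\text{cost of }(\theta_t):\Sigma(\theta_t)\to\Sigma\}.$$

Means and residual variances are not penalized, and $\mu$ is estimated by the sample mean. If the sample covariance matrix $S$ is positive definite, the PL criterion is
$$\mathcal U(\theta,\gamma)=\mathcal L_0-\tfrac12\mathcal D(\Sigma(\theta),S)-\sum_q\rho(|\theta_q|,\gamma). \tag{2}$$
Here $\mathcal L_0$ is the average normal log-likelihood of the saturated model, and $\mathcal D(\Sigma,S)=\operatorname{tr}(\Sigma^{-1}S)-\log\det(\Sigma^{-1}S)-P$.

Each result below states which of the following conditions it uses.

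**Condition I.** $Y_1,\dots,Y_N$ are independent and identically distributed with covariance matrix $\Sigma^*\succ0$, and $P$ is fixed.

**Condition II.** For $\gamma>0$, the function $\rho(\cdot,\gamma)$ is continuous, nondecreasing, and concave on $[0,\infty)$. It has value $0$ and right derivative $\gamma$ at zero. For a fixed $\delta>0$, it equals a constant $\bar\rho=\bar\rho(\gamma)$ on $[\delta\gamma,\infty)$.

**Condition III.** Each row of $\Sigma^*\succ0$ has at most $z$ zeros, and the nonzero entries $\sigma^*_{ij}$, $i\le j$, are algebraically independent over $\mathbb Q$.

Condition II covers SCAD (Fan & Li, 2001) and MCP (Zhang, 2010). It implies
$$0<\bar\rho\le\delta\gamma^2,\qquad \bar\rho\min\{1,x/(\delta\gamma)\}\le\rho(x,\gamma)\le\bar\rho. \tag{3}$$
Condition III holds for almost every positive definite matrix with a given pattern of at most $z$ zeros per row. With $z=0$, it holds for almost every positive definite matrix.

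Huang et al. (2017, supplement) work under six conditions, labeled A–F. Conditions A, B, D, and E concern moments, smoothness, and the penalty. Condition C requires a unique sparsest optimal parameter $\theta^*$, identified on its own support and with positive definite information there. Under these five conditions, their Theorem 1 gives a local maximizer with the oracle property. Their Theorem 2 asserts the same for the global maximizer under Condition F, which requires identification of $\theta^*$ and positive definite information in the whole model.

Later work obtains global results without identification. Deng, Bello, Ravikumar, and Aragam (2024) treat uncorrelated residuals, where each covariance matrix has finitely many representations. The closest work is Asiaee, Pal, O'Quinn, and Long (2026), who study the present model. On a compact parameter domain, they show that penalties with a flat tail select the sparsest representations, and that thresholded approximate global optimizers consistently recover the generating equivalence class for generic bow-free models. They also point out that the set of representations is unbounded. We determine what happens when the restriction to a compact domain is removed. The penalty then counts $\kappa$ instead of $s$, and we know of no earlier result giving even the order of magnitude of $\kappa$.

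The function $f$ has the following description. The number of pairs $(g,j)$ of nonnegative integers with $g+2j\le v$ is $\lfloor (v+2)^2/4\rfloor$. The $n$th smallest value of $g+2j$ is therefore $\lceil2\sqrt n\,\rceil-2$, and
$$f(P)=\min\Bigl\{\sum_{(g,j)\in\mathcal C}(g+2j):\ \mathcal C\subset\{0,1,2,\dots\}^2,\ |\mathcal C|=P\Bigr\}. \tag{4}$$
We have $f(P)<P(P-1)/2$ for all $P\ge4$.

| $P$ | 3 | 4 | 5 | 6 | 10 | 20 | 100 |
|---|---|---|---|---|---|---|---|
| $P(P-1)/2$ | 3 | 6 | 10 | 15 | 45 | 190 | 4950 |
| $f(P)$ | 3 | 5 | 8 | 11 | 28 | 90 | 1185 |

**Theorem 1 (sparsity ceiling).** For every $\Sigma\succ0$ and every ordering of the variables, there is a sequence $(\theta_t)$, recursive in that ordering, with $\Sigma(\theta_t)=\Sigma$ for all $t$ and with cost at most $f(P)$.

*Proof:* Orthogonality refers to $\langle x,y\rangle=x^T\Sigma y$. By Equation (1), any unit lower triangular $A$ gives an exact representation of $\Sigma$, with $\omega_{ij}=\langle a_i,a_j\rangle$. It suffices to construct the rows of $A$.

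A minimizing set in Equation (4) is closed under decreasing either coordinate. It thus has the form $\{(g,j):0\le g<k,\ 0\le j<m_g\}$ with all $m_g\ge1$. Label the variables, in their given order, by these pairs in lexicographic order. The variables with first label $g$ form *block* $g$.

We first define vectors $w_{g,j}$ and $u_g=w_{g,0}$ by induction on $g$. Suppose that $u_0,\dots,u_{g-1}$ are nonzero, mutually orthogonal, and supported on the blocks before $g$. The map $x\mapsto(\langle x,u_h\rangle)_{h<g}$ takes the vectors supported on those blocks onto $\mathbb R^g$. Hence it is bijective on the vectors supported on some set $\mathcal J_g$ of $g$ variables from those blocks. For each $j<m_g$, choose
$$w_{g,j}=e_{g,j}+(\text{a vector supported on }\mathcal J_g)$$
orthogonal to $u_0,\dots,u_{g-1}$. This completes the induction.

Let $t\to\infty$ and put $t_g=t^{P^{k-1-g}}$, so that $t_h\ge t_g^P$ for $h<g$. Define
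$$x_{g,j}=\sum_{l=0}^{j}t_g^{\,j-l}w_{g,l},\qquad v_g=\sum_{l=0}^{m_g-1}t_g^{-l}w_{g,l}.$$
Then
$$v_g=u_g+O(t_g^{-1}),\qquad x_{g,j}=t_g^{\,j}v_g+O(t_g^{-1}),\qquad \|x_{g,j}\|=O(t_g^{P-1}). \tag{5}$$
Let $\Pi_g$ be the orthogonal projection onto the span of $v_0,\dots,v_{g-1}$, with $\Pi_0=0$, and set
$$a_{g,j}=x_{g,j}-\Pi_gx_{g,j}.$$
The projected term is supported on earlier blocks, so these rows form a unit lower triangular matrix.

To count the paths, note that $x_{g,j}$ is orthogonal to $u_h$ for $h<g$. By Equation (5),
$$\langle x_{g,j},v_h\rangle=\langle x_{g,j},v_h-u_h\rangle=O(t_g^{P-1}/t_h)=O(t^{-1}).$$
The Gram matrix of the $v_h$ has a positive definite limit, so $\Pi_gx_{g,j}=O(t^{-1})$. The nonvanishing off-diagonal entries of $a_{g,j}$ therefore lie in $\mathcal J_g$ or among the $j$ earlier variables of block $g$. There are at most $g+j$ of them.

To count the residual covariances, let $h<g$. By Equation (5), $a_{h,l}$ is within $O(t_h^{-1})$ of the span of $v_0,\dots,v_h$. The row $a_{g,j}$ is orthogonal to that span. Hence
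$$\langle a_{h,l},a_{g,j}\rangle=O(t_g^{P-1}/t_h)=O(t^{-1}).$$
Thus variable $(g,j)$ has nonvanishing residual covariances with at most $j$ earlier variables. The cost is at most $\sum(g+2j)=f(P)$. ∎

For $P=4$, the construction takes $a_1=e_1$ and $a_2=e_2+t_0e_1$. The path and the residual covariance between the first two variables both diverge, but a bounded penalty charges only two units for them. In return, $a_1$ and $a_2$ become nearly parallel, so each later row needs only one nonvanishing path to be nearly orthogonal to both. The cost is $2+1+2=5$. The two-variable family used here is Example 1 of Asiaee et al. (2026). The next theorem shows that, for almost every matrix, no other construction saves even one more coefficient.

**Theorem 2 (exactness of the ceiling).** Under Condition III,
$$f(P)-zP/2\le\kappa(\Sigma^*)\le f(P).$$
In particular, $\kappa(\Sigma)=f(P)$ for almost every $\Sigma\succ0$.

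The upper bound is Theorem 1. The lower bound rests on four lemmas.

**Lemma 1.** Let $\varphi$ be a vector of rational functions of $q$ variables with rational coefficients. If $\varphi$ is defined at each $x_t$ and $\varphi(x_t)\to y$, then $y$ has transcendence degree at most $q$.

*Proof:* Any $q+1$ components of $\varphi$ satisfy a nonzero polynomial identity over $\mathbb Q$. The identity passes to the limit. ∎

**Lemma 2.** Let $\Sigma_t\to\Sigma^*$, where $\Sigma^*$ satisfies Condition III. Let $C_t$ be $r\times P$ matrices and put $G_t=C_t\Sigma_tC_t^T$. Suppose that

1. each row of $C_t$ has an entry equal to one at a fixed position, and at most $\alpha$ of the other entries of $C_t$ are nonvanishing;
2. at most $\beta$ entries of $G_t$ above the diagonal are nonvanishing;
3. $\liminf\lambda_{\min}(G_t)>0$.

Then $\alpha+\beta\ge\binom r2-zr/2$.

*Proof:* Obtain $C_t^\circ$ and $G_t^\circ$ by replacing all vanishing entries by zero. By assumption 3, the smallest singular value of $C_t$ is eventually bounded away from zero, and so is that of $C_t^\circ$.

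Let $M_t$ be an $r\times r$ submatrix of $C_t^\circ$ with largest absolute determinant. Along a subsequence, its set of columns $\mathcal J$ is fixed. By Cramer's rule, the entries of $W_t=M_t^{-1}C_t^\circ$ lie in $[-1,1]$, so we may assume that $W_t\to W$. Since $\|y^TC_t^\circ\|\le\|y^TM_t\|\,\|W_t\|$ for every $y$, the matrices $M_t^{-1}$ are bounded. It follows that
$$H_t:=M_t^{-1}G_t^\circ M_t^{-T}=(W_t+o(1))\,\Sigma_t\,(W_t+o(1))^T+o(1)\ \longrightarrow\ H:=W\Sigma^*W^T.$$

The pair $(W_t,H_t)$ is a fixed rational function over $\mathbb Q$ of at most $\alpha+\beta+r$ numbers, the last $r$ being the diagonal of $G_t$. By Lemma 1, $(W,H)$ has transcendence degree at most $\alpha+\beta+r$.

Let $K$ be the field generated by the entries of $\Sigma^*$ outside $\mathcal J\times\mathcal J$. The columns of $W$ in $\mathcal J$ form the identity matrix, so $H=W\Sigma^*W^T$ expresses $\Sigma^*_{\mathcal J\mathcal J}$ as a polynomial in $(W,H)$ over $K$. By Condition III, at least $\binom{r+1}2-zr/2$ entries of $\Sigma^*_{\mathcal J\mathcal J}$ are algebraically independent over $K$. Hence $\alpha+\beta+r\ge\binom{r+1}2-zr/2$. ∎

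Now fix a recursive sequence with $\Sigma(\theta_t)\to\Sigma^*$, and suppress the index $t$. Passing to a subsequence cannot increase the cost, and Condition III is unaffected by relabeling. We may therefore assume the following.

- The matrix $A$ is unit lower triangular.
- Each row of $A$ has an entry of largest absolute value at a fixed position.
- Each coefficient, and each $\lambda_{\min}(\Omega_{\mathcal I\mathcal I})$, either vanishes or is bounded away from zero.

Let $d_i$ be the number of nonvanishing off-diagonal entries of $a_i$. Form a graph in which distinct $i$ and $j$ are neighbors when $\omega_{ij}$ is nonvanishing, and let $E(\mathcal I)$ be the number of edges inside $\mathcal I$.

Call $\mathcal I$ *stable* if it is empty or $\lambda_{\min}(\Omega_{\mathcal I\mathcal I})$ is nonvanishing. Singletons are stable because $\|a_i\|\ge1$. Subsets of stable sets are stable. So is the union of two disjoint stable sets with no edge between them. Write $x\prec i$ if $x<i$ and $\{x,i\}$ is not stable.

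**Lemma 3.** Every nonempty set $\mathcal V$ of variables has a nonempty stable subset $\mathcal I$ such that each $x\in\mathcal V\setminus\mathcal I$ satisfies one of the following:

(a) $x$ has at least two neighbors in $\mathcal I$;

(b) $x$ has exactly one neighbor $i$ in $\mathcal I$, this $i$ has no neighbor in $\mathcal I$, and $x\prec i$.

*Proof:* Among the largest stable subsets of $\mathcal V$, consider those with the fewest edges. Among these, let $\mathcal I$ have the largest sum of elements.

If $x\in\mathcal V\setminus\mathcal I$ had no neighbor in $\mathcal I$, then $\mathcal I\cup\{x\}$ would be a larger stable set. Suppose that $x$ has exactly one neighbor $i$ in $\mathcal I$. Then $\mathcal I'=(\mathcal I\setminus\{i\})\cup\{x\}$ is stable and has the same size as $\mathcal I$. Since $\mathcal I'$ cannot have fewer edges, $i$ has no neighbor in $\mathcal I$. The two sets then have equally many edges, so $x<i$. Finally, no edge joins $\{x,i\}$ to $\mathcal I\setminus\{i\}$. If $\{x,i\}$ were stable, $\mathcal I\cup\{x\}$ would be stable too. Hence $x\prec i$. ∎

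**Lemma 4.** Suppose that $l\ge1$ and that $x_1<\dots<x_l$ all satisfy $x_h\prec i$. After division by its entry of largest absolute value, the row $a_i$ has at most $d_i+1-l$ nonvanishing entries.

*Proof:* Let $x\prec i$. Since $\Sigma^*\succ0$, there are unit vectors $(p,q)$, depending on $t$, with $pa_x+qa_i\to0$. The $i$th coordinate of this vector is $q$, by triangularity. Thus $q\to0$, and
$$a_x=c\,a_i+o(1),\qquad c=-q/p\to0. \tag{6}$$
Coordinate $x$ of Equation (6) gives $ca_{ix}\to1$, so $|a_{ix}|\to\infty$. Each coordinate $y>x$ gives $ca_{iy}\to0$, so $a_{iy}/a_{ix}\to0$.

The $l$ entries of $a_i$ at positions $x_2,\dots,x_l,i$ are therefore among its $d_i+1$ nonvanishing entries, and each is $o(|a_{ix_1}|)$. They vanish after the division. Entries that vanished before still vanish, because the divisor has absolute value at least one. ∎

*Proof of Theorem 2:* Put $c(\mathcal V)=\sum_{i\in\mathcal V}d_i+E(\mathcal V)$. The cost of the sequence is $c(\{1,\dots,P\})$.

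Given a nonempty $\mathcal V$, take $\mathcal I$ from Lemma 3 and put $r=|\mathcal I|$. For $i\in\mathcal I$, let $l_i$ be the number of variables of type (b) whose neighbor is $i$, and put $l=\sum_il_i$. Form $C_t$ from the rows $a_i$, $i\in\mathcal I$, dividing each row with $l_i\ge1$ by its entry of largest absolute value.

A rescaled row has no neighbor in $\mathcal I$, so its off-diagonal entries in $G_t=C_t\Sigma(\theta_t)C_t^T$ vanish. Its diagonal entry is at least $\lambda_{\min}(\Sigma(\theta_t))$. The other rows form a stable set. Hence $\liminf\lambda_{\min}(G_t)>0$. By Lemma 4, Lemma 2 applies with $\alpha=\sum_{i\in\mathcal I}d_i-l$ and $\beta=E(\mathcal I)$, and gives
$$c(\mathcal I)\ge\binom r2-\frac{zr}2+l.$$
By Lemma 3, at least $2(|\mathcal V|-r)-l$ edges join $\mathcal I$ to $\mathcal V\setminus\mathcal I$. Adding the two counts cancels $l$:
$$c(\mathcal V)-c(\mathcal V\setminus\mathcal I)\ge\binom r2+2(|\mathcal V|-r)-\frac{zr}2. \tag{7}$$

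Start from all $P$ variables and remove such sets until nothing remains. If their sizes are $r_0,r_1,\dots$, summing Equation (7) yields
$$\text{cost}\ \ge\ \sum_j\Bigl[\binom{r_j}2+2jr_j\Bigr]-\frac{zP}2=\sum_j\sum_{g=0}^{r_j-1}(g+2j)-\frac{zP}2.$$
The double sum runs over $P$ distinct pairs, so it is at least $f(P)$ by Equation (4). ∎

Lemma 1 is the usual dimension count for algebraic models (see Drton, 2018; Asiaee et al., 2026). Lemma 2 identifies the part of that count which survives when parameters diverge. The exchange argument in Lemma 3 adapts the one in Favaron's (1985) theorem on $k$-dominating sets, and the successive removal of sets follows a standard proof of Turán's theorem. Lemma 4 is the only step that uses recursiveness.

Divergence of this general kind is familiar from tensor approximation (de Silva & Lim, 2008) and from low-rank plus sparse approximation (Tanner, Thompson, & Vary, 2019). In those problems, taking limits adds only a null set to the model. Here the small coefficients remain in the fitted model, and the effect reaches almost every covariance matrix.

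We now turn to estimation. Since the supremum of $\mathcal U$ need not be attained, fix $0\le\eta<1$ and call $\hat\theta$ an *$\eta$-maximizer* if
$$\mathcal U(\hat\theta,\gamma)\ge\sup_{\Theta}\mathcal U(\cdot,\gamma)-\eta\bar\rho.$$
The permitted optimization error is thus a fraction of the price of one coefficient. Such points exist for $\eta>0$, and the $0$-maximizers are the global maximizers.

**Theorem 3 (limit of the global oracle property).** Assume Conditions I and II.

(a) Whenever $S\succ0$ and $\gamma>0$, every $\eta$-maximizer has at most $f(P)$ coefficients of absolute value at least $\delta\gamma$.

Suppose further that $\gamma=\gamma_N$, which may depend on the data, tends to zero almost surely. Then the following hold with probability one.

(b) If $s(\Sigma^*)>f(P)$, every sequence of $\eta$-maximizers satisfies $\|\hat\theta\|\to\infty$.

(c) Suppose that Condition III holds and that $\Sigma^*$ has more than $f(P)$ nonzero entries above the diagonal. Then $s(\Sigma^*)>f(P)$, and
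$$\liminf_{N\to\infty}\ \inf_{\|\theta\|_0\le f(P)}\mathcal D(\Sigma(\theta),S)>0.$$

(d) Suppose that Condition III holds with $z=0$ and that $P\ge4$. There is an $\varepsilon>0$, depending only on $\Sigma^*$, such that for all large $N$,
$$\sup_\Theta\mathcal U(\cdot,\gamma)=\mathcal L_0-f(P)\bar\rho,$$
the supremum is not attained, and every $\eta$-maximizer has exactly $f(P)$ coefficients of absolute value greater than $\varepsilon$. Its other coefficients have absolute value at most $\eta\delta\gamma$.

*Proof:* Theorem 1, applied to $S$, gives $\sup\mathcal U\ge\mathcal L_0-f(P)\bar\rho$. Every $\eta$-maximizer therefore satisfies
$$\tfrac12\mathcal D(\Sigma(\hat\theta),S)+\sum_q\rho(|\hat\theta_q|,\gamma)\le(f(P)+\eta)\bar\rho. \tag{8}$$
This proves (a).

For the rest, work on the event that $S\to\Sigma^*$ and $\gamma\to0$. The discrepancy $\mathcal D(\Sigma,S)$ is the sum of $\lambda-\log\lambda-1$ over the eigenvalues $\lambda$ of $\Sigma^{-1}S$. Thus $\mathcal D(\Sigma_N,S)\to0$ implies $\Sigma_N\to\Sigma^*$. By Equations (3) and (8), $\Sigma(\hat\theta)\to\Sigma^*$ uniformly over all $\eta$-maximizers and all $\eta<1$.

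To prove (b), suppose that a subsequence of $\eta$-maximizers is bounded. Along a further subsequence, the ordering is fixed and $\hat\theta\to(B,\Omega)$. The matrix $A=I-B$ is unit triangular in that ordering, and $\Omega=A\Sigma^*A^T\succ0$. The limit is therefore a representation of $\Sigma^*$ in $\Theta$. By (a), it has at most $f(P)$ nonzero coefficients, a contradiction.

For (c), Lemma 1 shows that any limit of matrices $\Sigma(\theta_t)$ with $\|\theta_t\|_0\le f(P)$ has transcendence degree at most $P+f(P)$, since the support is fixed along a subsequence. The transcendence degree of $\Sigma^*$ is larger. Both claims follow.

For (d), there is an $\varepsilon>0$ such that every $\theta$ with $\|\Sigma(\theta)-\Sigma^*\|<\varepsilon$ has at least $f(P)$ coefficients of absolute value greater than $\varepsilon$. Otherwise, taking $\varepsilon=1/t$ and passing to a subsequence would contradict Theorem 2. For large $N$ we have $\delta\gamma<\varepsilon$, so every $\eta$-maximizer pays the full price $\bar\rho$ for $f(P)$ coefficients. Applying this to $\tfrac12$-maximizers gives the value of the supremum.

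By Equation (8), half the discrepancy and all the remaining penalties sum to at most $\eta\bar\rho$. Equation (3) then bounds the remaining coefficients by $\eta\delta\gamma$. For $\eta=0$, we would obtain an exact fit with $f(P)$ nonzero coefficients, which (c) excludes. ∎

Parts (a) and (c) show that the small coefficients cannot be discarded. Thresholding at $\delta\gamma$ or higher and then refitting selects a model whose misfit stays bounded away from zero. No rate is imposed on $\gamma$, so the failure cannot be removed by changing how fast $\gamma$ tends to zero. At the usual rates, the same argument applies to any gap between $\kappa$ and $s$.

**Corollary 1.** Let the model be $\Theta$, or a submodel obtained by fixing some coefficients at zero. Suppose that it represents $\Sigma^*$, and define $s$, $\kappa$, and $\eta$-maximizers within it. Assume Conditions I and II and finite fourth moments. Let $\gamma$ be nonrandom, with $\gamma\to0$ and $N\bar\rho\to\infty$. If $\kappa(\Sigma^*)<s(\Sigma^*)$, then $\eta$-maximizers satisfy $\|\hat\theta\|\to\infty$ in probability.

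*Proof:* A sequence attaining $\kappa(\Sigma^*)$ gives
$$\sup\mathcal U\ge\mathcal L_0-\tfrac12\mathcal D(\Sigma^*,S)-\kappa(\Sigma^*)\bar\rho,$$
and $\mathcal D(\Sigma^*,S)=O_p(N^{-1})=o_p(\bar\rho)$. Thus Equation (8) holds with $\kappa(\Sigma^*)+o_p(1)$ in place of $f(P)$. Every subsequence has a further subsequence on which this error tends to zero almost surely. There, the proof of Theorem 3(b) applies. ∎

For SCAD and MCP, $N\bar\rho\to\infty$ is the requirement $\sqrt N\gamma\to\infty$ of Huang et al. (2017). The following examples relate our results to their conditions. In each, the ordering is prescribed, the penalty is SCAD or MCP, and the data are normal with nonzero means.

**Example 1 (Conditions A–E hold).** Let $P\ge6$ be even, and match each variable $j$ with a partner $j'$. Let $\Sigma^*$ satisfy Condition III with zeros exactly at the positions $(j,j')$. Then $\theta^*=(0,\Sigma^*)$ has $P(P-2)/2>f(P)$ nonzero coefficients.

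This is the unique sparsest representation. Suppose that $\Sigma(\theta)=\Sigma^*$ and $\|\theta\|_0\le\|\theta^*\|_0$. Comparing transcendence degrees shows that the nonzero coefficients and the residual variances of $\theta$ are algebraically independent. Each $\sigma_{jj'}$ is therefore the zero polynomial in these parameters. All entries of $(I-B)^{-1}=I+B+\dots+B^{P-1}$ and of $\Sigma(\theta)$ are polynomials with nonnegative coefficients, and
$$\Sigma(\theta)=B\,\Sigma(\theta)+\Omega(I-B)^{-T}.$$
If $b_{ji}\ne0$, then $\sigma_{jj'}$ contains the term $b_{ji}\sigma_{ij'}$. This term is nonzero because $i\neq j$, and nothing can cancel it. Hence $B=0$ and $\theta=\theta^*$.

On the support of $\theta^*$, the map $\Sigma(\theta)=\Omega$ is linear and injective, so Conditions A–E hold. Nevertheless, Theorem 3(b) shows that $\eta$-maximizers diverge. By Theorem 2, $f(P)-P/2\le\kappa(\Sigma^*)\le f(P)$, so $\kappa(\Sigma^*)/s(\Sigma^*)$ is asymptotic to $8/(3\sqrt P)$.

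**Example 2 (a sparse true model).** Let $\theta^*$ have uncorrelated residuals, and let some variable $j$ have $d\ge3$ incoming paths. Suppose that the nonzero paths and the residual variances are algebraically independent. They are rational functions of $\Sigma^*$, obtained by regression, so Lemma 1 gives $s(\Sigma^*)=\|\theta^*\|_0$.

Replace $a_j$ by $e_j+te_1$. For $l\ne1,j$, replace $a_l$ by $a_l+\epsilon_le_1$, where
$$\epsilon_l=-\frac{a_l^T\Sigma^*e_j}{\sigma^*_{1j}+t\sigma^*_{11}}\to0.$$
Since $a_l^T\Sigma^*e_1=0$, the new $\omega_{lj}$ is zero, and every residual covariance except $\omega_{1j}$ vanishes. Thus $\kappa(\Sigma^*)\le s(\Sigma^*)-d+2$, and Corollary 1 applies in the full model $\Theta$.

**Example 3 (Conditions A–F hold).** Let $P=4$. Take the submodel whose free coefficients are $b=b_{21}$, $c=b_{32}$, $d=b_{42}$, $\omega_{12}$, $\omega_{13}$, and $\omega_{14}$, and let
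$$\Sigma^*=\begin{pmatrix}1&1&0&0\\1&4&1&1\\0&1&1&0\\0&1&0&1\end{pmatrix}\succ0.$$
The restrictions $\omega_{23}=\omega_{24}=\omega_{34}=0$ read
$$1-c(4-b)=0,\qquad 1-d(4-b)=0,\qquad \sigma_{34}+4cd-c-d=0. \tag{9}$$
With $\sigma_{34}=0$, their only solution is $(b,c,d)=(2,\tfrac12,\tfrac12)$. It gives $\omega_{12}=-1$ and $\omega_{13}=\omega_{14}=-\tfrac12$, so $s(\Sigma^*)=6$. The Jacobian determinant of Equation (9) in $(b,c,d)$ equals $2$ there. Together with Equation (1), this shows that the derivative of $\Sigma(\theta)$ is injective. The information matrix is therefore positive definite, and Conditions A–F hold.

Now set $b=4-t$ and $c=d=1/t$, and change $\sigma_{34}$ to $2/t-4/t^2$. Equation (9) still holds, the covariance matrix tends to $\Sigma^*$, and $\omega_{13}=\omega_{14}=-1/t$. Hence $\kappa(\Sigma^*)\le2$. By Corollary 1, there is no consistent sequence of global maximizers. Conditions A–F, as listed in the supplement of Huang et al. (2017), place no bound on the parameter space. Their Theorem 2 therefore needs a further assumption that excludes such sequences.

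Finally, we allow feedback loops. A *nonrecursive* parameter requires only that $B$ have zero diagonal, that $I-B$ be invertible, and that $\Omega\succ0$.

**Theorem 4 (nonrecursive models).**

(a) For every $\Sigma\succ0$, there is a bounded nonrecursive sequence with $\Sigma(\theta_t)=\Sigma$ and cost at most $2P^{3/2}$.

(b) Under Condition III with $z=0$, every nonrecursive sequence with $\Sigma(\theta_t)\to\Sigma^*$ has cost at least $\frac{2\sqrt2}{3}P^{3/2}-\frac32P$.

*Proof:* For (a), put $m=\lceil\sqrt P\,\rceil$. Divide the variables into blocks $g=0,\dots,k-1$, all of size $m$ except possibly a smaller last one. Then $k\le m$. As in the proof of Theorem 1, choose $\Sigma$-orthogonal vectors $v_g$, each equal to the indicator of block $g$ plus a vector supported on $g$ variables of earlier blocks.

Let $A_0$ have row $v_g^T$ for every variable in block $g$, and set
$$A_t=(1-t^{-1})A_0+t^{-1}I,\qquad\Omega_t=A_t\Sigma A_t^T.$$
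These matrices are bounded, and $A_t$ has unit diagonal. Its determinant is a polynomial in $t^{-1}$ that equals one at $t=1$, so it is nonzero for large $t$.

Residual covariances between blocks vanish. Within blocks there are at most $P(m-1)$ paths and $P(m-1)/2$ residual covariances. Each variable in block $g$ receives at most $g$ paths from other blocks. Since block sizes are nonincreasing, these paths number at most $P(k-1)/2$. The total is at most $2P(m-1)\le2P^{3/2}$.

For (b), define $d_i$, the graph, and $c(\mathcal V)$ as before. Let $\mathcal I$ be a maximal subset of $\mathcal V$ containing no edge, and put $r=|\mathcal I|$. The off-diagonal entries of $\Omega_{\mathcal I\mathcal I}$ vanish, and its diagonal entries are bounded away from zero. Lemma 2, which does not use triangularity, gives $\sum_{i\in\mathcal I}d_i\ge\binom r2$. Every other variable in $\mathcal V$ has a neighbor in $\mathcal I$, so
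$$c(\mathcal V)-c(\mathcal V\setminus\mathcal I)\ge\binom r2+|\mathcal V|-r.$$
Successive removal bounds the cost below by the sum of the $P$ smallest values of $g+j$ over pairs of nonnegative integers. The $n$th smallest value $v$ satisfies $(v+1)(v+2)\ge2n$, so $v\ge\sqrt{2n}-\frac32$. Summing over $n$ proves (b). ∎

Theorem 4 shows that feedback loops do not change the order $P^{3/2}$, and that they make it attainable with bounded coefficients. In that construction, $\Omega_t$ approaches a singular matrix. None of our results conflicts with the local theorem of Huang et al. (2017), or with the results of Asiaee et al. (2026), whose domain bounds both the paths and the eigenvalues of $\Omega$. They show that restrictions of this kind cannot be dropped.

The number $f(P)$ is exact as a bound on how many coefficients near-global maximizers can leave unshrunk, by Theorem 3(a) and (d). Having at most $f(P)$ true coefficients is thus necessary for the global oracle property in the full recursive model. Example 2 shows that it is not sufficient, and we have not characterized the sparse true models for which that property holds.
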